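# Modular counting, noise stability, and the computational complexity of agnostic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dachman-Soled, Feldman, Tan, Wan and Wimmer showed that polynomial $\ell_1$ regression is optimal among statistical query algorithms for agnostic learning over the uniform distribution. We prove a qualitative version of this characterization for *all* polynomial-time algorithms. It applies to every concept class closed under projections, and it assumes that sparse noisy sums modulo a prime cannot be detected in fixed polynomial time. Either the class is noise stable, and constant-degree regression learns it to any constant excess error over every product distribution, or no polynomial-time algorithm gets below a fixed error, however small the constant noise rate.

The proof rests on an unconditional structure theorem. A projection-closed class that is not noise stable contains arbitrarily large symmetric functions that are arbitrarily close to nontrivial periodic functions of the Hamming weight. In this sense modular counting is the only obstruction to noise stability. We also show that monotone functions that exclude any one projection are noise stable.

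## 1 Introduction

An agnostic learner [Hau92, KSS94] receives examples $(\mathbf x,\mathbf y)$ with no promise on how the labels were produced. It competes with a concept class $\mathcal C$, and it has *excess error* $\epsilon$ if its hypothesis $h$ satisfies
$$\Pr[h(\mathbf x)\ne \mathbf y]\le \mathsf{OPT}+\epsilon,\qquad \mathsf{OPT}=\min_{f\in\mathcal C}\Pr[f(\mathbf x)\ne\mathbf y].$$
Over the uniform distribution on $\{-1,1\}^n$, the main algorithm for this problem is the polynomial $\ell_1$ regression of Kalai, Klivans, Mansour and Servedio [KKMS08].

Dachman-Soled et al. [DFTWW14] explained its dominance. If regression fails on a class, then some member is correlated with a bounded resilient function, and this defeats every statistical query (SQ) algorithm. Their argument says nothing about algorithms outside the SQ model. Hardness for such algorithms has been proved one class at a time, by reductions tailored to the class. We ask whether there is a general theorem: if some polynomial-time algorithm agnostically learns a class, must regression learn it too?

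### 1.1 Noise stability and agnostic learning

A *projection* of $f:\{-1,1\}^n\to\{-1,1\}$ is a function $g(y)=f(\ell_1,\dots,\ell_n)$ in which each $\ell_i$ is a constant or a literal $\pm y_j$. We study nonempty classes $\mathcal C=\bigcup_n\mathcal C_n$ that are closed under projections. Examples include halfspaces, intersections of $k$ halfspaces, degree-$d$ polynomial threshold functions (PTFs), $s$-term DNFs, size-$s$ decision trees and degree-$d$ polynomials over $\mathbb F_2$.

Write $V_\delta(f)=2\Pr[f(\mathbf x)\ne f(\mathbf x')]$, where $\mathbf x$ is uniform and $\mathbf x'$ resamples each coordinate with probability $\delta$. A class is *noise stable* if $\sup_{f\in\mathcal C}V_\delta(f)\to0$ as $\delta\to0$ [BKS99].

Our hardness assumption concerns *sparse noisy sums* with parameters $(p,r,\lambda)$. A set $S\subseteq[n]$ of size $r$ is chosen uniformly once. Each sample is a pair $(\mathbf a,\mathbf b)$ with $\mathbf a$ uniform in $\mathbb Z_p^n$. With probability $1-\lambda$ we have $\mathbf b=\sum_{i\in S}\mathbf a_i$, and otherwise $\mathbf b$ is uniform.

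**Assumption A.** *For every prime $p$, every $\lambda\in(0,1)$ and every $C$, there is an $r$ such that every randomized $O(n^C)$-time algorithm distinguishes such samples from uniform pairs with advantage $o(1)$.*

For $p=2$ this is a weak form of the usual assumption on sparse parities with noise. The best known algorithms for that problem take time $n^{\Theta(r)}$ [Val12], and we need only that the exponent is unbounded. For odd $p$ it is the direct analogue.

**Theorem 1.1.** *Under Assumption A, the following are equivalent for every projection-closed class $\mathcal C$.*

1. *$\mathcal C$ is noise stable.*
2. *For every $\epsilon>0$, $\ell_1$ regression of some constant degree learns $\mathcal C$ with excess error $\epsilon$ over every product distribution on $\{-1,1\}^n$.*
3. *For every $\epsilon>0$, some polynomial-time algorithm learns $\mathcal C$ with excess error $\epsilon$ over the uniform distribution.*
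4. *For every $\epsilon>0$, there are $\eta>0$ and a polynomial-time algorithm that has error at most $\epsilon$ over the uniform distribution whenever $\mathsf{OPT}\le\eta$.*

Only the implication from 4 to 1 uses the assumption. That implication gives hardness at low noise, the regime emphasized in [DFTWW14]. For example, if any efficient algorithm achieves error $O(\mathsf{OPT}^{0.01})+\epsilon$, then regression achieves $\mathsf{OPT}+\epsilon$.

### 1.2 The structure of noise-sensitive classes

To prove Theorem 1.1 we must find arithmetic structure in a class about which we know only that it is sensitive to noise. Let $|x|$ be the number of coordinates of $x$ equal to $-1$. A function is *symmetric* if it depends only on $|x|$. Call $\psi:\mathbb Z_q\to\{-1,1\}$ *$\kappa$-balanced* if it takes each value at least $\kappa q$ times.

**Theorem 1.2.** *For every projection-closed class $\mathcal C$, exactly one of the following holds.*

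1. *$\mathcal C$ is noise stable.*
2. *There is $\kappa>0$ with the following property. For every $\eta>0$ there are $q\ge2$ and a $\kappa$-balanced $\psi:\mathbb Z_q\to\{-1,1\}$ such that, for infinitely many $r$, some symmetric $g\in\mathcal C_r$ satisfies*
$$\Pr[g(\mathbf x)\ne\psi(|\mathbf x|)]\le\eta.$$

Moduli other than 2 are needed. Indicators of linear equations modulo 3 form a projection-closed class that is not noise stable, and it does not contain the parity of three bits.

The proof has two steps. First we view a function as a matrix indexed by two random blocks of variables. If these matrices are far from low rank, the class contains a sensitive function with an XOR substituted for each variable. Repeating this produces either large parities or a sensitive class with low-rank matrices. In the second case, many small blocks of variables have nearly the same effect, and the function nearly counts them. Low rank then forces the dependence on the count to be almost periodic.

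Theorem 1.2 reduces noise stability to a question about symmetric functions.

**Corollary 1.3.** *Let $\mathcal C$ be projection-closed. Suppose that every symmetric $g\in\mathcal C_r$ changes value $O(1)$ times as $|x|$ runs from $0.49r$ to $0.51r$. Then $\mathcal C$ is noise stable.*

With Minsky–Papert symmetrization, this recovers the noise stability of constant-degree PTFs. It also applies to arbitrary convex sets in a fixed number of linear forms, with no bound on the number of facets (Appendix A).

For monotone functions, excluding a single projection is enough.

**Theorem 1.4.** *Let $f$ be monotone, and suppose that some function of $r\ge2$ variables is not a projection of $f$. Then $V_{r^{-t}}(f)\le 8\,t^{-1/2^r}$ for every integer $t\ge1$.*

Dachman-Soled et al. asked whether monotonicity helps in agnostic learning, and showed that monotone juntas are hard for SQ algorithms. By Theorem 1.4, their example is the only obstruction of its kind. The monotone members of a projection-closed class either include all monotone juntas, or are learnable over the uniform distribution in polynomial time to any constant excess error.

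### 1.3 Related work

The SQ characterization of [DFTWW14] was extended to Gaussian marginals in [DKPZ21]. These results are unconditional and determine the exponent of the running time up to a constant factor. On the cube they also need weaker closure properties than ours. Computational hardness for particular classes follows from noisy parities [KKMS08, FGKP09] or lattice problems [Tie23, DKR23]. Learning dichotomies are known for classes closed under composition, a much stronger requirement (see [tC26]). We know of no earlier computational dichotomy for all projection-closed classes.

Noise stability entered learning theory in [KOS04]. Its reduction to average sensitivity by random projections is due to Peres [Per04], and [BOW10] treats product distributions. Noise stability of PTFs was proved in [DRST09, HKM09], and a recent preprint gives the optimal order of their average sensitivity [Ope26]. Those bounds are quantitative, whereas Corollary 1.3 is not. Random projections have also been used to study polymorphisms of promise constraint problems [BM26].

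Several of our ideas have precedents. Excluded patterns force graph and hypergraph limits to be structured [LS10, CT20], and exchangeable arrays are used to study hereditary properties in [AT10]. Lemma 3.4 is a Fourier version of the pinning arguments used in correlation rounding [RT12]. The closest inverse theorem we know is that of Bhangale, Khot, Liu and Minzer [BKLM24]. It shows that a function with large box norm across random cuts correlates with a product function after a random restriction. Our theorem has no box-norm hypothesis, and it uses identification of variables to reach the low-rank case. Theorem 1.4 rests on a covariance bound in the style of Newman [New80].

### 1.4 Preliminaries

Norms and inner products are those of $L^2$ under the uniform measure unless stated otherwise. We write $e(t)=e^{2\pi it}$, and $\mathrm{Inf}[f]=\sum_S|S|\hat f(S)^2$ for total influence. We have
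$$V_\delta(f)=\sum_S\bigl(1-(1-\delta)^{|S|}\bigr)\hat f(S)^2. \tag{1}$$
Thus $V_\delta$ is nondecreasing in $\delta$, and the Fourier weight above degree $m$ is at most $2V_{1/m}(f)$. The same holds under any product distribution, with the corresponding resampling and orthonormal basis.

Let $\Delta_d(\mathcal C)=\sup_{f\in\mathcal C}\min_{\deg p\le d}\|f-p\|_1$. A function is *$d$-resilient* if its Fourier coefficients of degree at most $d$ vanish.

**Learning background.** Learners succeed with probability at least $2/3$. Their running time bound also covers evaluating the hypothesis. Sampling from a fixed finite distribution has unit cost. We use the following guarantee.

**Theorem 1.5 ([KKMS08]).** *Suppose every $f\in\mathcal C$ is within $\ell_1(D)$ distance $\Delta$ of a degree-$d$ polynomial. Then degree-$d$ regression learns $\mathcal C$ over $D$ with excess error $\Delta/2+\epsilon$ in time $\mathrm{poly}(n^d,1/\epsilon)$.*

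## 2 Characterization of Polynomial-Time Agnostic Learning

In this section we derive Theorem 1.1 from Theorem 1.2. We begin with the upper bound, which is standard. Put $\sigma_m(\mathcal C)=\max_{g\in\mathcal C_m}\mathrm{Inf}[g]/m$.

**Lemma 2.1 (after [Per04]).** *Let $\mathcal C$ be projection-closed. Under every product distribution $D$, each $f\in\mathcal C$ has $V_{1/m}(f)\le2\sigma_m(\mathcal C)$. Moreover, $\mathcal C$ is noise stable if and only if $\sigma_m(\mathcal C)\to0$.*

*Proof.* Assign each coordinate to one of $m$ blocks uniformly, and draw $\mathbf x^{+1},\mathbf x^{-1}$ independently from $D$. Let $\mathbf g(y)$ be the value of $f$ on the string that agrees with $\mathbf x^{y_j}$ on block $j$. Then $\mathbf g\in\mathcal C_m$. Flipping $y_j$ resamples each coordinate with probability $1/m$, so $V_{1/m}(f)=2\,\mathbf E\,\mathrm{Inf}[\mathbf g]/m$.

For the remaining direction, (1) and concavity give $V_\delta(g)\ge(1-(1-\delta)^m)\,\mathrm{Inf}[g]/m$ for $g\in\mathcal C_m$. Hence $\limsup_m\sigma_m(\mathcal C)\le\sup_{f\in\mathcal C}V_\delta(f)$ for every $\delta>0$. ∎

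Under every product distribution, each member of $\mathcal C$ is therefore within $\ell_1$ distance $2\sqrt{\sigma_m(\mathcal C)}$ of its degree-$m$ part. By Theorem 1.5, statement 1 of Theorem 1.1 implies statement 2. The implications from 2 to 3 and from 3 to 4 are immediate.

We also get $\Delta_d(\mathcal C)\to0$ for every noise stable class. The next lemma therefore shows that the alternatives of Theorem 1.2 exclude each other.

**Lemma 2.2.** *Under alternative 2 of Theorem 1.2, $\Delta_d(\mathcal C)\ge\kappa$ for every $d$.*

*Proof.* Fix $\eta$, take $q,\psi,g$ as in the theorem, and let $r\to\infty$. Let $\mu$ be the mean of $\psi$, and put $h(x)=\psi(|x|)-\mu$.

The function $h$ is a combination of the product functions $e(a|x|/q)$ with $0<a<q$. So its Fourier coefficients of degree at most $d$ are bounded by $q\cos(\pi/q)^{r-d}$, and $\|h^{\le d}\|_\infty=o(1)$. Since $|h|\le2-2\kappa$, the $d$-resilient function $u=(h-h^{\le d})/2$ is bounded by 1 for large $r$. For every polynomial $p$ of degree at most $d$,
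$$\|g-p\|_1\ge\langle g,u\rangle\ge(1-\mu^2)/2-2\eta-o(1)\ge\kappa-2\eta-o(1).$$
Now let $\eta\to0$. ∎

The following reduction completes the proof of Theorem 1.1.

**Lemma 2.3.** *Suppose Assumption A and alternative 2 of Theorem 1.2 hold. Then for every $\eta\in(0,1)$, no polynomial-time learner achieves error at most $\kappa/2$ on all distributions with uniform marginal and $\mathsf{OPT}\le\eta$.*

*Proof.* Suppose such a learner runs in time $O(n^C)$. Take $q$ and $\psi$ for closeness $\eta/4$. Factor $q=p_1\cdots p_m$ into primes and put $w_j=p_1\cdots p_{j-1}$, so that $w_1=1$ and $w_{m+1}=q$. Let $\lambda=\eta/(4m)$, and let $r_j$ be given by Assumption A for $p_j$, $\lambda$ and $C+2$.

*The examples.* Choose a constant $t$ so that, for each $j$ and uniform $\mathbf z\in\{-1,1\}^t$, the residue $|\mathbf z|\bmod p_j$ is within total variation distance $\lambda/r_j$ of uniform. An optimal coupling gives a randomized encoding of a uniform $\mathbf a\in\mathbb Z_{p_j}$ by an exactly uniform $\mathbf z$. It satisfies $|\mathbf z|\equiv\mathbf a$ except with probability $\lambda/r_j$.

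Take $m$ independent noisy-sum instances with parameters $(p_j,r_j,\lambda)$ and secrets $S_j$. To make an example, draw one sample $(\mathbf a^j,\mathbf b^j)$ from each instance and encode every $\mathbf a^j_i$ independently as $\mathbf z_{j,i}$. The concatenation $\mathbf x$ is uniform on $mtn$ bits. Put
$$\mathbf Z_j=\sum_{i\in S_j}|\mathbf z_{j,i}|,\qquad \mathbf Z=\sum_jw_j\mathbf Z_j.$$
Let $\mathbf T_j$ be the least integer that is at least $\mathbf Z_j$ and congruent to $\mathbf b^j$ modulo $p_j$. Except with probability $2m\lambda=\eta/2$, we have $\mathbf T_j=\mathbf Z_j$ for all $j$.

*A nearby concept.* Take a symmetric $g\in\mathcal C_r$ that is $\eta/4$-close to $\psi(|x|)$, with $r$ large. Feed it $w_j$ copies of every bit counted in $\mathbf Z_j$, and set its other inputs uniformly at random. The number of copied inputs does not depend on $r$. So the Hamming weight of the input to $g$ is within total variation distance $o(1)$ of $\mathrm{Binomial}(r,1/2)$.

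By averaging, we can fix the other inputs, say with $c$ of them equal to $-1$, so that the resulting $f\in\mathcal C$ satisfies
$$\Pr[f(\mathbf x)\ne\psi(c+\mathbf Z)]\le\eta/2.$$
The constant $c$ depends neither on $n$ nor on the secrets.

*The hybrids.* For $0\le k\le m$, let $H_k$ label $\mathbf x$ by
$$\psi\Bigl(c+\sum_{j\le k}w_j\mathbf T_j+w_{k+1}\mathbf U\Bigr),$$
where $\mathbf U\in\mathbb Z_q$ is uniform and fresh for each example. Under $H_m$ we have $\mathsf{OPT}\le\eta$. Under $H_0$ the label is independent of $\mathbf x$, and every hypothesis has error at least $\kappa$.

Run the learner within its time bound, and accept if its hypothesis has empirical error at most $3\kappa/4$ on a large constant number of fresh examples. This test accepts $H_m$ with probability at least $0.6$ and $H_0$ with probability at most $0.1$. Hence, for some $k$ and infinitely many $n$, it distinguishes $H_k$ from $H_{k-1}$ with advantage at least $1/(2m)$.

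Given challenge samples modulo $p_k$, use them as instance $k$ and generate the other instances with known secrets. Output the label
$$\psi\Bigl(c+\sum_{j<k}w_j\mathbf T_j+w_k\mathbf b^k+w_{k+1}\mathbf U\Bigr).$$
If the challenge is planted, then $w_k\mathbf b^k\equiv w_k\mathbf T_k\pmod{w_{k+1}}$, so this is $H_k$. If the challenge is uniform, the last two terms form an independent uniform multiple of $w_k$ in $\mathbb Z_q$, so this is $H_{k-1}$. The simulation takes time $O(n^{C+2})$, contradicting Assumption A. ∎

## 3 Noise sensitivity and periodic projections

We now prove that a projection-closed class that is not noise stable satisfies alternative 2 of Theorem 1.2. Section 3.1 reduces to low-rank classes, Section 3.2 finds symmetric functions in them, and Section 3.3 makes these functions nearly periodic.

### 3.1 Parities or low rank

View a real function $M$ on a product of two probability spaces as an integral operator with singular values $s_1\ge s_2\ge\cdots$. Then $\|M\|^2=\mathbf E[M^2]=\sum_js_j^2$. The quantity $\tau_K(M)=\sum_{j>K}s_j^2$ is the squared distance from $M$ to the kernels of rank at most $K$.

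For $\alpha\le1/2$, define the *random matrix of $f$ at density $\alpha$* as follows. Put each coordinate independently in $A$ with probability $\alpha$ or in $B$ with probability $\alpha$, and otherwise fix it uniformly. This leaves a function $\mathbf M$ on $\{-1,1\}^A\times\{-1,1\}^B$. Set
$$R_{\alpha,K}(f)=\mathbf E\,\tau_K(\mathbf M),\qquad R_\alpha(\mathcal C)=\lim_{K\to\infty}\sup_{f\in\mathcal C}R_{\alpha,K}(f).$$
The quantity $R_{\alpha,K}(f)$ is nondecreasing in $\alpha$. Indeed, randomly fixing more coordinates of an approximant does not raise its rank and preserves its expected squared error.

Define the *derived class*
$$\partial\mathcal C=\{G:\ G(x_1x_2,\ x_3x_4,\ \dots,\ x_{2m-1}x_{2m})\in\mathcal C\},$$
where $m$ is the number of variables of $G$. It is a nonempty projection-closed subclass of $\mathcal C$.

**Lemma 3.1.** *For every projection-closed $\mathcal C$ and every $m$, we have $R_{1/(2m)}(\mathcal C)\le2\sigma_m(\partial\mathcal C)$.*

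The proof uses the following representation theorem.

**Theorem 3.2 (Aldous and Hoover; see [Kal05, Chapter 7]).** *Let $\mathbf X$ be a random $\pm1$ array indexed by $\mathbb N^d$ whose law is invariant under permuting each index separately. Then for some measurable $\pm1$-valued function $\Phi$, the array $\mathbf X$ has the law of*
$$i\mapsto\Phi\bigl((\mathbf U_{T,i|_T})_{T\subseteq[d]}\bigr),$$
*where the variables $\mathbf U_{T,i|_T}$ are independent and uniform on $[0,1]$.*

*Proof of Lemma 3.1.* Write $R=R_{1/(2m)}(\mathcal C)$, and choose $f_K\in\mathcal C$ with $R_{1/(2m),K}(f_K)\to R$. Split the coordinates of $f_K$ uniformly into $2m$ blocks. For each block $j$ draw independent uniform assignments $\mathbf x_j^1,\mathbf x_j^2,\dots$, and put
$$\mathbf X^K(i)=f_K(\mathbf x_1^{i_1},\dots,\mathbf x_{2m}^{i_{2m}}).$$
Along a subsequence these arrays converge in law to an array $\mathbf X$, which we represent by $\Phi$ using Theorem 3.2. The restriction of $\mathbf X^K$ to $\{1,2\}^{2m}$ is a projection of $f_K$. So the same restriction of $\mathbf X$ lies in $\mathcal C_{2m}$ almost surely.

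Let $P_k=\{2k-1,2k\}$. For independent uniform $\mathbf u=(\mathbf u_T)_{T\subseteq[2m]}$, put
$$\mathbf W_k=\mathbf E[\Phi(\mathbf u)\mid \mathbf u_T:\ T\not\supseteq P_k].$$

*Step 1: $\mathbf E[\mathbf W_k^2]\le1-R$.* Fix the $\mathbf u_T$ with $T\cap P_k=\emptyset$. Then $\mathbf W_k$ is a kernel. Its row variables are those with $T\cap P_k=\{2k-1\}$, and its column variables are those with $T\cap P_k=\{2k\}$.

Set all array indices outside $P_k$ to 1. For $\ell\ge2$, consider the cycle product $\prod_{a=1}^{\ell}\mathbf X(a,a)\mathbf X(a+1,a)$, where $\ell+1$ means 1. Its $2\ell$ entries are distinct, so its expectation is $\mathbf E\sum_js_j(\mathbf W_k)^{2\ell}$. The same product for $\mathbf X^K$ has expectation $\mathbf E\sum_js_j(\mathbf M_K)^{2\ell}$, where $\mathbf M_K$ is the random matrix of $f_K$ at density $1/(2m)$.

The polynomial $h_L(z)=z(1-(1-z)^L)$ is divisible by $z^2$. Convergence in law therefore gives
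$$\mathbf E\sum_jh_L\bigl(s_j(\mathbf W_k)^2\bigr)=\lim_K\mathbf E\sum_jh_L\bigl(s_j(\mathbf M_K)^2\bigr).$$
On $[0,1]$ we have $h_L(z)\le\min(z,Lz^2)$. Also $s_j(\mathbf M_K)^2\le1/j$. So the sum on the right is at most $1-\tau_K(\mathbf M_K)+L/K$, and the left side is at most $1-R$. Let $L\to\infty$ and use monotone convergence.

*Step 2: a function with large influence.* Put $I(T)=\{k:P_k\subseteq T\}$. Take independent uniform variables $\mathbf Y_{T,z}\in[0,1]$, one for each $T$ and each $z\in\{-1,1\}^{I(T)}$. Define
$$\mathbf G(y)=\Phi\bigl((\mathbf Y_{T,\,y|_{I(T)}})_T\bigr),\qquad y\in\{-1,1\}^m.$$
Flipping $y_k$ resamples exactly the arguments with $T\supseteq P_k$. It therefore changes $\mathbf G(y)$ with probability $(1-\mathbf E[\mathbf W_k^2])/2$. By Step 1, $\mathbf E\,\mathrm{Inf}[\mathbf G]\ge mR/2$.

*Step 3: $\mathbf G\in\partial\mathcal C$ almost surely.* For $x\in\{-1,1\}^{2m}$, put $y(x)_k=x_{2k-1}x_{2k}$. Note that $x|_T$ determines $y(x)|_{I(T)}$. Obtain $\tilde{\mathbf U}_{T,x|_T}$ from $\mathbf Y_{T,\,y(x)|_{I(T)}}$ by keeping its first $b$ binary digits and redrawing the rest, independently for each pair $(T,x|_T)$.

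The joint law of the $\tilde{\mathbf U}$ is absolutely continuous with respect to that of independent uniform variables. Hence the function
$$\tilde{\mathbf G}(x)=\Phi\bigl((\tilde{\mathbf U}_{T,x|_T})_T\bigr)$$
lies in $\mathcal C_{2m}$ almost surely.

For fixed $x$, the arguments of $\Phi$ in $\tilde{\mathbf G}(x)$ and in $\mathbf G(y(x))$ are both uniformly distributed, and they lie in the same dyadic cube of side $2^{-b}$. Let $\Phi_b$ be the average of $\Phi$ on such cubes. Then
$$\Pr[\tilde{\mathbf G}(x)\ne\mathbf G(y(x))]\le\|\Phi-\Phi_b\|_1,$$
which tends to 0 as $b\to\infty$. A union bound over $x$ proves Step 3.

Steps 2 and 3 give $\sigma_m(\partial\mathcal C)\ge R/2$. ∎

**Corollary 3.3.** *Let $\mathcal C$ be projection-closed and not noise stable. Then either $\mathcal C$ contains all parities, or it has a projection-closed subclass $\mathcal D$ that is not noise stable and has $R_\alpha(\mathcal D)\to0$ as $\alpha\to0$.*

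*Proof.* Suppose no iterate $\partial^t\mathcal C$ is noise stable. Then each contains a nonconstant function, and hence the function $y_1$. So $\mathcal C$ contains the parity of $2^t$ bits for every $t$. Otherwise let $\mathcal D$ be the last iterate that is not noise stable. Lemma 2.1 gives $\sigma_m(\partial\mathcal D)\to0$, and Lemma 3.1 applies. ∎

Parities satisfy alternative 2 with $q=2$. For the rest of the section we work with $\mathcal D$.

### 3.2 Finding symmetric projections

An average over a random set of coordinates hardly changes when a much sparser set is resampled.

**Lemma 3.4.** *Let $h$ map $\{-1,1\}^n$ into the unit ball of a Euclidean space. Put each coordinate independently in $E$ with probability $a>0$, in $J$ with probability $b$, and otherwise in neither. Let $h_E$ be $h$ averaged over the coordinates in $E$. If $\mathbf x$ is uniform and $\mathbf x'$ resamples $J$, then*
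$$\mathbf E\|h_E(\mathbf x)-h_E(\mathbf x')\|^2\le2b/a.$$

*Proof.* By Parseval, the left side equals $2\sum_T\|\hat h(T)\|^2\Pr[T\cap E=\emptyset,\ T\cap J\ne\emptyset]$. On this event, the first element of $T$ that lies in $E\cup J$ lies in $J$. That has probability at most $b/(a+b)$. ∎

Fix $\epsilon>0$ such that for every $\delta>0$ some $f\in\mathcal D$ has $V_\delta(f)\ge\epsilon$. For $\ell\ge1$ put $\eta_\ell=4^{-\ell}$. Choose decreasing $\alpha_\ell\in(0,1/4]$ and positive integers $K_\ell$ such that
$$R_{\alpha,K_\ell}(f)\le\epsilon\,2^{-\ell}\eta_\ell^2/32\qquad\text{for all }f\in\mathcal D\text{ and }\alpha\le\alpha_\ell. \tag{2}$$
Choose $N_\ell$ so that the unit ball of $\mathbb R^{K_\ell^2}$ splits into $N_\ell$ sets of diameter at most $\eta_\ell$. Below we identify a point of $\{-1,1\}^r$ with its set of $-1$ coordinates.

**Lemma 3.5.** *For every $r$ there are $\pm1$-valued functions $M_S$, $S\subseteq[r]$, on a common finite set $\Omega$, with the following properties.*

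- **(a)** *For each $w\in\Omega$, the function $S\mapsto M_S(w)$ is in $\mathcal D_r$.*
- **(b)** *$|\langle M_S,M_T\rangle-\langle M_{S\setminus T},M_{T\setminus S}\rangle|\le\eta_r^2$ for all $S,T$.*
- **(c)** *For each $\ell\le r$, the $M_S$ split into $N_\ell$ groups of diameter at most $5\eta_\ell$.*
- **(d)** *$\|M_{\{j\}}-M_\emptyset\|^2\ge\epsilon$ and $\|M_{\{i\}}-M_{\{j\}}\|\le5\eta_r$ for all $i,j$.*

*Proof.* Put $\alpha=\alpha_r$, $N=\lceil8rN_r/\epsilon\rceil$ and $\xi=\eta_r^2/\max_{\ell\le r}K_\ell$. Take $\delta\le1/(2N)$ sufficiently small in terms of these numbers, and then take $f\in\mathcal D$ with $V_\delta(f)\ge\epsilon$.

Form disjoint random sets $A,B,J_1,\dots,J_N$. Each coordinate independently joins $A$ or $B$ with probability $\alpha$ each, and each $J_j$ with probability $\delta$. Draw independent uniform strings $\mathbf x,\mathbf x'$. For $S\subseteq[N]$, let $M_S$ be the restriction of $f$ to $A\cup B$ that uses $\mathbf x'$ on $J_S=\bigcup_{j\in S}J_j$ and $\mathbf x$ on the other fixed coordinates. Then $S\mapsto M_S(w)$ is a projection of $f$ for every $w$. Also $M_\emptyset$ is the random matrix of $f$ at density $\alpha$. We consider three events.

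*Many blocks are active.* Call $j$ active if $\|M_{\{j\}}-M_\emptyset\|^2\ge\epsilon$. This squared distance is at most 4 and has mean $2V_\delta(f)\ge2\epsilon$. So each $j$ is active with probability at least $\epsilon/4$. With probability at least $\epsilon/8$, there are therefore at least $\epsilon N/8\ge rN_r$ active indices.

*The rank is low.* By (2) and Markov's inequality, $\tau_{K_\ell}(M_\emptyset)\le\eta_\ell^2$ for all $\ell\le r$, except with probability $\epsilon/32$.

*Averages are nearly constant.* We claim that each of
$$\|M_SM_S^*-M_\emptyset M_\emptyset^*\|,\qquad\|M_S^*M_S-M_\emptyset^*M_\emptyset\|,\qquad|\langle M_S,M_T\rangle-\langle M_{S\setminus T},M_{T\setminus S}\rangle|$$
has mean square at most $2N\delta/\alpha$. For the first, condition on $A$ and apply Lemma 3.4 to $h(v)=f(\cdot,v)\otimes f(\cdot,v)$, with $E=B$ and $J=J_S$. The second is symmetric. For the third, condition on the sets $J_j$ with $j\in S\triangle T$ and on both strings there. Apply Lemma 3.4 to the product of the two resulting restrictions of $f$, with $E=A\cup B$ and $J=J_{S\cap T}$. In each case the conditioning leaves the ratio $b/a$ unchanged.

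For small enough $\delta$, all these quantities are at most $\xi$ simultaneously, except with probability $\epsilon/32$.

Fix an outcome in which all three events hold. Property (b) holds for all $S,T\subseteq[N]$. For (c), let $P$ and $Q$ project onto the top $K_\ell$ left and right singular vectors of $M_\emptyset$, or onto all of them if there are fewer. Then
$$\|PM_S\|^2=\operatorname{tr}(PM_SM_S^*)\ge1-\tau_{K_\ell}(M_\emptyset)-\sqrt{K_\ell}\,\xi\ge1-2\eta_\ell^2.$$
The same bound holds for $\|M_SQ\|^2$. Therefore
$$\|M_S-PM_SQ\|^2\le\|(I-P)M_S\|^2+\|M_S(I-Q)\|^2\le4\eta_\ell^2.$$
All the kernels $PM_SQ$ lie in the unit ball of one space of dimension at most $K_\ell^2$. This gives (c).

Finally, some group for $\ell=r$ contains $M_{\{j\}}$ for $r$ active indices $j$. Rename these $1,\dots,r$ and keep only the sets $S\subseteq[r]$. This gives (d). ∎

**Lemma 3.6.** *There is a random $\pm1$ sequence $\boldsymbol\phi_0,\boldsymbol\phi_1,\dots$ such that, almost surely, $x\mapsto\boldsymbol\phi_{|x|}$ is in $\mathcal D_r$ for every $r$. Moreover,*
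$$\mathbf E[\boldsymbol\phi_k\boldsymbol\phi_l]=\int e((k-l)\theta)\,d\nu(\theta) \tag{3}$$
*for a purely atomic probability measure $\nu$ on $\mathbb R/\mathbb Z$ that is not concentrated at 0.*

*Proof.* Take the functions of Lemma 3.5. If $T$ arises from $S$ by exchanging one element for another, then (b) and (d) give $\|M_S-M_T\|^2\le27\eta_r^2$. Hence
$$\|M_S-M_T\|\le6r\eta_r\qquad\text{whenever }|S|=|T|. \tag{4}$$
Draw $\mathbf w\in\Omega$ uniformly. Put $\boldsymbol\phi^{(r)}_k=M_{[k]}(\mathbf w)$ for $k\le r$, and $\boldsymbol\phi^{(r)}_k=1$ for $k>r$. By (4), $M_S(\mathbf w)=\boldsymbol\phi^{(r)}_{|S|}$ for all $S$, except with probability $2^r\cdot9r^2\eta_r^2=o(1)$. On this event, (a) shows that $x\mapsto\boldsymbol\phi^{(r)}_{|x|}$ is in $\mathcal D_s$ for every $s\le r$. A subsequential limit in law gives a sequence $\boldsymbol\phi$ with the first property.

For $k\le l$, (b) and (4) show that $\langle M_{[k]},M_{[l]}\rangle=\langle M_\emptyset,M_{[l-k]}\rangle+o(1)$. So $\mathbf E[\boldsymbol\phi_k\boldsymbol\phi_l]$ depends only on $l-k$, and Herglotz's theorem gives (3) for some probability measure $\nu$. By (d), $\mathbf E[\boldsymbol\phi_0\boldsymbol\phi_1]\le1-\epsilon/2$. Thus $\nu$ is not concentrated at 0.

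By (c), among any $N_\ell+1$ of the $\boldsymbol\phi_k$, two are within $5\eta_\ell$ in $L^2$. So the $\boldsymbol\phi_k$ form a totally bounded set. By (3), so do the functions $e(k\theta)$ in $L^2(\nu)$.

Suppose the nonatomic part $\nu_c$ of $\nu$ has mass $c>0$. Split these functions into finitely many groups of diameter at most $\sqrt c$. For $k,l$ in the same group we have $|\hat\nu_c(k-l)|\ge c/2$. Such pairs make up a fixed positive fraction of $\{0,\dots,L-1\}^2$, for every $L$. But dominated convergence gives
$$\frac1{L^2}\sum_{k,l<L}|\hat\nu_c(k-l)|^2=\iint\Bigl|\frac1L\sum_{k<L}e(k(\theta-\theta'))\Bigr|^2d\nu_c(\theta)\,d\nu_c(\theta')\longrightarrow0,$$
as in Wiener's lemma. This contradiction shows that $\nu$ is purely atomic. ∎

### 3.3 Proof of Theorem 1.2

Let $\theta_1\ne0$ be an atom of $\nu$ with mass $\beta$, and put $\kappa=\beta/16$. It suffices to treat $\eta\le\beta/32$. Choose atoms $\theta_1,\dots,\theta_L$ of total mass at least $1-\beta\eta/4$.

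The closure of the positive multiples of $(\theta_1,\dots,\theta_L)$ is a closed subgroup of $(\mathbb R/\mathbb Z)^L$. Such a group is a product of a torus and a finite group, so its points of finite order are dense in it. Choose one, $(t_1,\dots,t_L)$, with $t_1\ne0$. Let $q\ge2$ be its order.

For large $r$, choose an integer $b\ge1$ such that every $b\theta_j$ is within $r^{-2}$ of $t_j$. Define
$$\mathbf g(x)=\boldsymbol\phi_{b|x|}\quad(x\in\{-1,1\}^r),\qquad\boldsymbol\psi(a)=\boldsymbol\phi_{ba}\quad(0\le a<q),$$
and extend $\boldsymbol\psi$ with period $q$. Identifying variables in groups of $b$ shows that $\mathbf g\in\mathcal D_r$ almost surely. By (3),
$$\mathbf E\,\mathrm{Var}[\mathbf g]=\int\bigl(1-|\cos\pi b\theta|^{2r}\bigr)\,d\nu(\theta)\ge\beta-o(1).$$
So $\mathrm{Var}[\mathbf g]\ge\beta/2$ with probability at least $\beta/2-o(1)$.

If $k\le r$ has residue $a$ modulo $q$, then $(k-a)t_j=0$ for all $j$. Hence
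$$\Pr[\boldsymbol\phi_{bk}\ne\boldsymbol\phi_{ba}]=\frac14\int|e(b(k-a)\theta)-1|^2\,d\nu(\theta)\le\frac{\beta\eta}4+\frac{\pi^2}{r^2}.$$
By Markov's inequality, $\mathbf g$ and $\boldsymbol\psi(|x|)$ differ on more than an $\eta$ fraction of inputs with probability at most $\beta/4+o(1)$.

For large $r$, some outcome $(g,\psi)$ therefore has variance at least $\beta/2$ and distance at most $\eta$. Then $g$ takes each value with probability at least $\beta/8$. Since $|\mathbf x|\bmod q$ tends to the uniform distribution, $\psi$ is $\kappa$-balanced. There are finitely many functions $\psi$ on $\mathbb Z_q$, so one of them occurs for infinitely many $r$. This is alternative 2. ∎

## 4 Monotonicity and excluded projections

We prove Theorem 1.4 by showing that a random projection of a noise-sensitive monotone function has nearly independent values.

**Lemma 4.1.** *Let $f$ be monotone, and suppose $g:\{-1,1\}^r\to\{-1,1\}$ is not a projection of $f$, where $r\ge2$. With $K=2^r$,*
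$$\mathrm{Var}[f]-V_{1/r}(f)\ge2K^{-2}\bigl(\mathrm{Var}[f]/4\bigr)^K.$$

*Proof.* Call the left side $\Gamma$. By (1), $\Gamma=\sum_{S\ne\emptyset}(1-1/r)^{|S|}\hat f(S)^2$.

For each coordinate $i$, let $\boldsymbol\xi_i$ consist of a uniform block $j(i)\in[r]$ and two uniform bits, all independent. For $s\in\{-1,1\}^r$, let $\mathbf x^s_i$ be the bit selected by $s_{j(i)}$. Then $s\mapsto f(\mathbf x^s)$ is a projection of $f$. For $s\ne t$, the strings $\mathbf x^s$ and $\mathbf x^t$ are uniform and $\rho_{st}$-correlated, with $0\le\rho_{st}\le1-1/r$.

Put
$$h_i(x)=\sum_{S:\ \max S=i}\hat f(S)\prod_{j\in S\setminus\{i\}}x_j.$$
By monotonicity, $h_i(x)$ is the probability that $i$ is pivotal given $x_1,\dots,x_{i-1}$. Reveal $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ in order. The $i$th martingale difference of $f(\mathbf x^s)$ is $\mathbf x^s_i\,h_i(\mathbf x^s)$.

Let $\mathbf H$ be the indicator of an event determined by the values $f(\mathbf x^t)$ for $t\in\mathcal T$, where $s\notin\mathcal T$. Changing $\boldsymbol\xi_i$ can change $\mathbf H$ only if $i$ is pivotal at one of these $\mathbf x^t$. So the $i$th martingale difference of $\mathbf H$ is at most $\sum_{t\in\mathcal T}h_i(\mathbf x^t)$ in absolute value. Therefore
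$$|\mathrm{Cov}(f(\mathbf x^s),\mathbf H)|\le\sum_{t\in\mathcal T}\sum_i\mathbf E[h_i(\mathbf x^s)h_i(\mathbf x^t)]=\sum_{t\in\mathcal T}\sum_{S\ne\emptyset}\rho_{st}^{|S|-1}\hat f(S)^2\le2|\mathcal T|\,\Gamma.$$

The indicator of $f(\mathbf x^s)=g(s)$ is $(1+g(s)f(\mathbf x^s))/2$, and its mean is at least $\mathrm{Var}[f]/4$. Applying the covariance bound to the $K$ points one at a time gives
$$0=\Pr[f(\mathbf x^s)=g(s)\text{ for all }s]\ge(\mathrm{Var}[f]/4)^K-K^2\Gamma/2.\qquad∎$$

*Proof of Theorem 1.4.* Leave each variable free with probability $\delta$ and fix the others uniformly. The restriction $\mathbf f'$ is monotone and still excludes the same projection. It has $\mathbf E\,\mathrm{Var}[\mathbf f']=V_\delta(f)$ and $\mathbf E\,V_{1/r}(\mathbf f')=V_{\delta/r}(f)$. By Lemma 4.1 and Jensen's inequality,
$$V_\delta(f)-V_{\delta/r}(f)\ge2K^{-2}\bigl(V_\delta(f)/4\bigr)^K.$$
Summing over $\delta=1,r^{-1},\dots,r^{1-t}$ gives $1\ge2tK^{-2}(V_{r^{-t}}(f)/4)^K$. The theorem follows because $K^{2/K}\le2$ for $K\ge4$. ∎

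The learning consequence stated in Section 1.2 follows from (1) and Theorem 1.5.

## 5 Conclusions

For projection-closed classes, noise stability, low-degree $\ell_1$ approximation and the absence of modular counting are the same property. Under Assumption A, this property is exactly polynomial-time agnostic learnability to every constant excess error.

The characterization is qualitative. Our proof uses compactness and gives no explicit relation between the degree $d$ needed for approximation and the exponent of the lower bound. Symmetric projections cannot recover the SQ bound $n^{\Omega(d)}$ in general, since the nonconstant symmetric projections of a random $k$-variable function have only $O(\log k)$ variables.

Two further questions remain open. We do not know whether $\lim_d\Delta_d(\mathcal C)/2$ is always the optimal excess error for polynomial-time algorithms. We also do not know whether the dichotomy holds for classes closed only under projections without negations, or only under renaming of variables.

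## References

- [AT10] T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.
- [BKLM24] A. Bhangale, S. Khot, Y. P. Liu and D. Minzer. On approximability of satisfiable $k$-CSPs: VI. Preprint, 2024.
- [BKS99] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- [BM26] D. Banakh and K. Michno. Boolean PCSPs through the lens of Fourier analysis. arXiv:2604.22742.
- [BOW10] E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- [CT20] A. Chernikov and H. Towsner. Hypergraph regularity and higher arity VC-dimension. Preprint, 2020.
- [DFTWW14] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. arXiv:1405.5268.
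- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.
- [DKR23] I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- [DRST09] I. Diakonikolas, P. Raghavendra, R. Servedio and L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011.
- [FGKP09] V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- [Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*, 1992.
- [HKM09] P. Harsha, A. Klivans and R. Meka. Bounding the sensitivity of polynomial threshold functions. arXiv:0909.5175.
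- [Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KOS04] A. Klivans, R. O'Donnell and R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 2004.
- [KOS08] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- [KSS94] M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
- [LS10] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.
- [MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- [New80] C. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, 1980.
- [Ope26] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
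- [Per04] Y. Peres. Noise stability of weighted majority. Preprint, 2004.
- [RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [tC26] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- [Val12] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and juntas. *FOCS*, 2012.

## A Proofs concerning symmetric members

*Proof of Corollary 1.3.* Suppose $\mathcal C$ is not noise stable, and apply Theorem 1.2 with $\eta=\kappa/2$. Split the integers into consecutive windows of length $q$. The law of $|\mathbf x|$ is unimodal with maximum $O(r^{-1/2})$. Averaging it within windows therefore changes it by $o(1)$ in total variation.

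The windows that leave $[0.49r,0.51r]$ or contain a change of value have total mass $o(1)$. On every other window $g$ is constant, so it differs from $\psi$ on at least a $\kappa$ fraction of the window. Thus $\Pr[g(\mathbf x)\ne\psi(|\mathbf x|)]\ge\kappa-o(1)$, a contradiction. ∎

A symmetric degree-$d$ PTF changes value at most $d$ times [MP69], so the corollary applies to PTFs. The Gaussian analogue of the next example follows from surface area bounds [KOS08].

**Proposition A.1.** *Fix $k$. Consider the functions that accept $x$ exactly when $w_0+\sum_ix_iw_i\in\mathcal K$, where $w_i\in\mathbb R^k$ and $\mathcal K\subseteq\mathbb R^k$ is convex. This class is noise stable. Hence it is agnostically learnable in polynomial time, to any constant excess error, over every product distribution on the cube.*

*Proof.* The class is projection-closed. Suppose a symmetric member on $r$ variables accepts levels $l_1$ and $l_2$ and rejects level $l$, where $0.49r\le l_1<l<l_2\le0.51r$.

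Let $|x|=l$. Separating its image from the convex hull of the accepted images gives a vector $v$ such that, with $a_i=\langle v,w_i\rangle$,
$$\sum_ia_ix_i>\sum_ia_iy_i\qquad\text{for every accepted }y.$$
Let $z_i=\operatorname{sign}(a_i)$, with $\operatorname{sign}(0)=1$. Changing coordinates of $x$ to agree with $z$ does not decrease the left side, so it can never reach level $l_1$ or level $l_2$. Hence $x$ and $z$ differ in fewer than $l_2-l_1\le0.02r$ places.

As $v$ varies there are at most $(r+1)^k$ sign vectors $z$. So
$$\binom rl\le(r+1)^k\sum_{j\le0.02r}\binom rj,$$
which is false for large $r$. The accepted levels in $[0.49r,0.51r]$ therefore form an interval, and Corollary 1.3 applies. ∎
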